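\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[]{Depth Separation against Ensembles of Neural Networks under Gaussian Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many ReLU networks must be added together to replace one
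additional layer, when the error is measured in $L^2$ of the standard
Gaussian measure on $\R^d$. We show that exponentially many are needed, at
every fixed depth, at constant accuracy, and with no bound on any weight.
The radial functions $\sin(\omega\norm{x}^2)$, with $\omega$ polynomial in
$d$, exhibit this at all depths. For width $n$ proportional to $d$ we
determine the answer: removing one layer from a network of fixed depth at
least four costs $(\Theta(n/d))^d$ networks of comparable width in the worst
case. The proofs replace the number of linear regions of a network by the
dimension of a space of derivatives, which is subadditive and can be made
stable under $L^2$ error.
\end{abstract}
\maketitle

\section{Introduction}

A neural network can be enlarged by stacking another layer on it, or by
running many networks side by side and adding their outputs. The second
operation underlies ensembles, boosting and multi-branch architectures, and
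it has been suggested that very deep networks behave like ensembles of
shallower ones~\cite{Veit}. It is therefore natural to ask how many networks
one layer is worth.

A sum of depth-2 networks is again a depth-2 network, so at the lowest level
this is the classical problem of depth separation. Such networks are
universal approximators~\cite{Cybenko,Leshno}, but Eldan and
Shamir~\cite{EldanShamir} found a measure under which they need exponential
width to approximate a small depth-3 network. Daniely~\cite{Daniely} obtained
a separation on a product of spheres, assuming a bound on the weights.

More recently, Bortolotto, Ganacim, and Oliveira~\cite{BGO} treated the
standard Gaussian measure. They proved that
$\sin(4\pi\sqrt d\norm{x}^2)$ is far from every sum of subexponentially many
ridge functions of subexponential norm. Zhu and Ren~\cite{ZhuRen} proved
separations under product distributions without any norm bound, and they
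report that a research note of the SOTA Project removes the bound for radial
targets under Gaussian measure.

Much less is known at larger depths. Telgarsky's method~\cite{Telgarsky}
counts linear pieces along a line, and for a target with polynomial Lipschitz
constant it gives only a polynomial lower bound on the number of networks in
a sum. Counting linear regions in $\R^d$~\cite{Montufar,Raghu} does no
better, since a sum of $R$ networks can have of order $R^d$ regions.
Safran~\cite{Safran} proved an exponential separation between all adjacent
depths, but under a distribution supported at exponential distance from the
origin. Vardi and Shamir~\cite{VardiShamir} showed that for regular
distributions and unrestricted architectures, separations from depth four or
more would solve open problems about threshold circuits, and that radial
functions give no separation beyond depth three.

\medskip

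Here we show that the exponential separation under the standard Gaussian
measure $\gamma^d$ persists at every depth when it is read as a statement
about sums. We fix the width of the individual networks, and we let their
number, their weights and their last activation functions be arbitrary.

We begin with the definitions. Write $\sigma(t)=\max(t,0)$, applied
coordinatewise. A network with $L\ge0$ hidden layers, or of depth $L+1$, is a
map
\[
 u=\mathcal A_{L+1}\circ\sigma\circ\mathcal A_L\circ\cdots\circ\sigma\circ
 \mathcal A_1\colon\R^d\to\R^m
\]
with affine $\mathcal A_l$. It has width $n$ if no hidden layer has more than
$n$ neurons. We always assume $n\ge d$ and $1\le m\le d$. A \emph{unit} is a
function $g\circ u\in L^2(\gamma^d)$, where $g\colon\R^m\to\R$ is any Borel
function. We denote by $\mathcal E_r(L,n,m)$ the set of \emph{ensembles}
\[
 x\longmapsto\sum_{j=1}^r g_j\bigl(u_j(x)\bigr)
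\]
of $r$ units, where each $u_j\colon\R^d\to\R^m$ has $L$ hidden layers and
width $n$. The networks $u_j$ need not be related to one another. We put
\[
 \Lambda=(n/d)^L.
\]

Thus $\mathcal E_r(0,n,1)$ consists of the sums of $r$ ridge functions. The
class $\mathcal E_r(L,n,1)$ contains every sum of depth-$(L+2)$ networks whose
first $L$ hidden layers have width $n$ and whose last hidden layers have $r$
neurons in total. For larger $m$, each unit may perform an arbitrary
computation on $m$ features. Unless stated otherwise, norms of functions are
Gaussian $L^2$ norms, and $c,C$ denote positive universal constants that may
change from line to line.

Our basic estimate says that an ensemble is almost orthogonal to all radial
oscillations of frequency well above $\Lambda^2$.

\begin{theorem}\label{thm:correlation}
There is a universal constant $C_0\ge1$ such that, for every
$f\in\mathcal E_r(L,n,m)$ and every real $\omega\ne0$,
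\[
 \biggl|\int f(x)\,e^{\ii\omega\norm{x}^2}\,d\gamma^d(x)\biggr|^2
 \le r\,\bigl(C_0e^{2L}\bigr)^d
 \biggl(\frac{\Lambda^2}{|\omega|}\biggr)^{(d-m)/3}\norm{f}^2 .
\]
\end{theorem}

Only the norm of the whole sum appears on the right, so the units may be
arbitrarily large and cancel one another. The theorem yields a criterion for
general radial targets. Write
$\widetilde F(\omega)=\int F e^{\ii\omega\norm{x}^2}d\gamma^d$. If
$F(x)=\phi(\norm{x}^2)$, this is the Fourier transform of the product of
$\phi$ and the $\chi^2_d$ density.

\begin{corollary}\label{cor:criterion}
Let $d\ge12$, $m\le d/2$, $r\le2^d$ and $\Omega=(16C_0e^{2L})^6\Lambda^2$.
For every radial $F\in L^2(\gamma^d)$ and every $f\in\mathcal E_r(L,n,m)$,
\[
 \norm{F-f}\ge
 \biggl(\frac{\sqrt d}{2\pi}\int_{|\omega|\ge\Omega}
 |\widetilde F(\omega)|^2\,d\omega\biggr)^{1/2}-2^{-d}\sqrt\Omega\,\norm{F}.
\]
\end{corollary}

\begin{proof}
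Replacing $f$ by its multiple closest to $F$, we may assume
$\norm f\le\norm F$. By Stirling's formula the $\chi^2_d$ density is at most
$d^{-1/2}$. Conditioning on $\norm{x}^2$ and applying Plancherel's theorem
therefore gives
$\frac{\sqrt d}{2\pi}\int|\widetilde F-\widetilde f|^2\le\norm{F-f}^2$.
For $|\omega|\ge\Omega$, Theorem~\ref{thm:correlation} gives
$|\widetilde f(\omega)|^2\le8^{-d}(\Omega/\omega)^2\norm F^2$, so
$\frac{\sqrt d}{2\pi}\int_{|\omega|\ge\Omega}|\widetilde f|^2
\le4^{-d}\Omega\norm F^2$. The triangle inequality finishes the proof.
\end{proof}

The proof of Theorem~\ref{thm:correlation} takes place in small boxes. As in
the layer-collapse argument of~\cite{Safran}, one would like to find a box on
which the early layers are affine. With exponentially many unrelated networks
there need be no such box of useful size. We instead write each unit, inside
a box, as a signed sum of simple pieces that we call corners. A corner of low
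codimension has few linearly independent derivatives, and corners of high
codimension occur in few boxes. On average over the boxes, the derivatives of
the ensemble therefore span a small space. We then express the correlation
through matrices whose ranks are bounded by the dimension of this space.

The dimension of a space of derivatives was used for arithmetic circuits by
Nisan and Wigderson~\cite{NW}. The version with polynomial multipliers is
Kayal's method of shifted partial derivatives~\cite{Kayal}, and it also
appears in Bernstein's work on distributions~\cite{Bernstein}. Zhu and
Ren~\cite{ZhuRen} used tensor products of matrices of derivatives to treat
sums of ridge functions in $L^2$, with a binomial expansion to absorb errors.
Proposition~\ref{prop:tensor} follows the same pattern. Rank arguments that
tolerate constant error also appear in~\cite{WeiEtAl}. Our contributions are
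the dimension bound for deep networks and the two families of test matrices
that exploit it.

One more layer multiplies $\Lambda$ by $n/d$. Choosing $\omega$ between two
consecutive values of $\Lambda^2$ gives a radial separation at each depth.

\begin{theorem}\label{thm:radial}
Let $L\ge0$ and $\epsilon>0$. There is $d_0=d_0(L,\epsilon)$ such that, for
all $d\ge d_0$ and $n\ge d^2$, the function
\[
 F(x)=\sin\bigl((n/d)^{2L+1}\norm{x}^2\bigr)
\]
satisfies the following.
\begin{enumerate}
\item[\textup{(i)}] If $f\in\mathcal E_r(L,n,1)$ and $\norm{F-f}\le1/2$, then
$r\ge(n/d)^{d/4}$.
\item[\textup{(ii)}] There is a network $\mathcal N$ of depth $L+3$ with
$\norm{F-\mathcal N}\le\epsilon$, whose first $L+1$ hidden layers have width
$n$ and whose last hidden layer has width $n^{2L+1}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:correlation} also gives new information about the function
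$\sin(4\pi\sqrt d\norm{x}^2)$ of~\cite{BGO}. For large $d$, a depth-3 network
within distance $1/2$ of it has either $2^d$ neurons in its second hidden
layer, or one such neuron with $cd^{5/4}$ nonzero incoming weights. No sum of
$d^{d/10}$ networks of width $O(d)$ and depth $o(\log d)$ comes that close.

Our last theorem compares networks with a single width bound for all layers,
and it comes with a matching upper bound.

\begin{theorem}\label{thm:cost}
There is a universal constant $C_1$ with the following property. For every
integer $K\ge2$ there is $d_1(K)$ such that, whenever $d\ge d_1(K)$, $L\ge1$
and $(K+1)d\le n\le2^d$:
\begin{enumerate}
\item[\textup{(i)}] There is a network $\mathcal N\colon\R^d\to[-1,1]$ of
depth $L+3$ and width $n$, with Lipschitz constant $O_K(\sqrt d\,(n/d)^L)$,
such that every sum $f$ of $R$ networks of depth $L+2$ and width $2n$ with
$\norm{\mathcal N-f}\le1/2$ has
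\[
 R\ge\bigl(K/C_1^L\bigr)^d .
\]
\item[\textup{(ii)}] Every network $\R^d\to\R$ of depth $L+3$ and width $n$
is a limit in $L^2(\gamma^d)$ of sums of at most $(en/d)^d$ networks of depth
$L+2$ and width $2n$.
\end{enumerate}
\end{theorem}

For $n=(K+1)d$ both bounds have the form $(\Theta_L(n/d))^d$. The upper bound
simply uses one network for each linear region of the first layer. So, up to
a factor in the base that depends only on the depth, neither constant error
nor cancellation between large weights improves on this construction.

We stress that the bound on the width of each member is essential. For fixed
$L$, all our targets can be approximated at depth three with width polynomial
in $n$. We do not obtain a superpolynomial separation between unrestricted
architectures, which is the problem considered in~\cite{VardiShamir}.

Section~\ref{sec:corners} introduces corners and counts their derivatives.
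Section~\ref{sec:decomposition} decomposes networks into corners.
Section~\ref{sec:correlation} turns these counts into correlation estimates
and proves Theorem~\ref{thm:correlation}. Theorems~\ref{thm:radial}
and~\ref{thm:cost} are proved in Sections~\ref{sec:separation}
and~\ref{sec:cost}.

\section{Derivative Spaces and Corners}\label{sec:corners}

We will later freeze some of the $d$ variables, so in this section and the
next we work on $\R^s$ with $1\le s\le d$. Fix integers $1\le\ell\le a$. Let
$\mathcal D_{\ell,a}$ be the complex span of the operators
$x^\alpha\partial^\beta$ with $\alpha_i<\ell$ and $\beta_i<a$ for all $i$. By
the Leibniz rule, it is closed under taking formal transposes. For an open
box $B\subset\R^s$ and a locally integrable $f$, set
\[
 \rk_B(f)=\dim\{Df:D\in\mathcal D_{\ell,a}\},
\]
where $Df$ is regarded as a distribution on $B$. Clearly
\begin{equation}\label{eq:subadditive}
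 \rk_B(f_1+f_2)\le\rk_B(f_1)+\rk_B(f_2).
\end{equation}

A \emph{corner of codimension $k$}, where $0\le k\le s$, is a function
\[
 x\longmapsto\one\{y_1(x)>0,\ldots,y_k(x)>0\}\;g(v(x)),
\]
where $y_1,\ldots,y_k$ are affine functions with linearly independent
gradients, $v\colon\R^s\to\R^m$ is affine, and $g$ is smooth.

\begin{lemma}\label{lem:corner}
A corner $f$ of codimension $k$ satisfies
$\rk_B(f)\le4^{4d}a^{m+k}\ell^{s-k}$.
\end{lemma}

\begin{proof}
Complete $y_1,\ldots,y_k$ to affine coordinates $y_1,\ldots,y_s$. Every
operator in $\mathcal D_{\ell,a}$ is a combination of operators
$y^\alpha\partial_y^\beta$ with $|\alpha|\le\ell d$ and $|\beta|\le ad$.

Let $H=\one_{(0,\infty)}$. For $j\ge0$ put $H_j(t)=t^jH(t)$, and let $H_{-j}$
be the $j$th distributional derivative of $H$. For $i,j\ge0$, the
distribution $t^iH_{-j}$ is a multiple, possibly zero, of $H_{i-j}$. By the
Leibniz and chain rules, $y^\alpha\partial_y^\beta f$ is therefore a
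combination of the distributions
\[
 (\partial^\mu g)(v)\;H_{j_1}(y_1)\cdots H_{j_k}(y_k)\;
 y_{k+1}^{j_{k+1}}\cdots y_s^{j_s},
\]
where $|\mu|\le ad$, $\sum_{i\le k}|j_i|\le2ad$, and $j_{k+1},\ldots,j_s$ are
nonnegative with sum at most $\ell d$. Their number is at most
\[
 \binom{ad+m}{m}\cdot2^k\binom{2ad+k}{k}\cdot\binom{\ell d+s-k}{s-k}.
\]
It remains to use $\binom{td+j}{j}\le t^j\binom{d+j}{j}\le4^dt^j$, which
holds for $t\ge1$ and $j\le d$.
\end{proof}

\section{Corner Decompositions of Networks}\label{sec:decomposition}

Let $u\colon\R^s\to\R^m$ be a network with $L$ hidden layers and width $n$.
We keep the notation $\Lambda=(n/d)^L$. Let $h_\nu(x)$ be the input to the
activation at the hidden neuron $\nu$. The \emph{sign vector} of $x$ records
whether each $h_\nu(x)$ is positive, negative or zero. The next lemma is the
usual layer-by-layer count, as in~\cite{Raghu}.

\begin{lemma}\label{lem:signs}
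The points of a $k$-dimensional affine subspace of $\R^s$ have at most
$e^{2Ld}\Lambda^k$ distinct sign vectors.
\end{lemma}

\begin{proof}
Once the signs in the earlier layers are fixed, the functions $h_\nu$ of a
given layer agree with fixed affine functions. Their signs are determined by
which of the at most $2n$ functions $\pm h_\nu$ are positive. Choose one
point for each possibility that occurs. For small $\theta>0$, these points
lie in distinct chambers of the arrangement of hyperplanes
$\pm h_\nu=\theta$. With $\kappa=n/d\ge1$, their number is thus at most
\[
 \sum_{i\le k}\binom{2n}{i}\le\kappa^k(1+1/\kappa)^{2n}\le\kappa^ke^{2d}.
\]
Multiplying over the layers proves the lemma.
\end{proof}

We use the following form of the polar decomposition of Varchenko and
Lawrence; see~\cite{BHS} for an exposition.

\begin{lemma}[\cite{Varchenko,Lawrence}]\label{lem:LV}
Let $P\subset\R^s$ be a simple $s$-dimensional polytope. Then
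$\one_P=\sum_v\pm\one_{C_v}$ almost everywhere, where $v$ runs over the
vertices of $P$, and $C_v$ is obtained from the tangent cone of $P$ at $v$ by
reversing some of its $s$ defining inequalities.
\end{lemma}

A \emph{grid of size $G$} is a countable family $\mathcal J$ of bounded open
intervals, with weights $\mu_J>0$, such that
\[
 \sum_{J}\mu_J\le G,\qquad
 \sum_{J:\,t\in\overline J}\mu_J\le1\quad\text{for every }t\in\R.
\]
Its boxes are the products $B=J_1\times\cdots\times J_s$, with weights
$\mu_B=\prod_i\mu_{J_i}$.

\begin{proposition}\label{prop:average-rank}
Fix a grid of size $G$ and the weight matrices of $u$. For almost every
choice of the hidden biases of $u$, and for every smooth $g$,
\[
 \sum_B\mu_B\,\rk_B(g\circ u)\le4^{5d}e^{2Ld}a^m(\ell G+a\Lambda)^s .
\]
\end{proposition}

\begin{proof}
Let $\varepsilon$ assign a sign $\varepsilon_\nu=\pm1$ to each hidden neuron.
Replace the activation at $\nu$ by the identity if $\varepsilon_\nu=1$ and by
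zero otherwise. This turns $h_\nu$ and $u$ into affine maps
$h_\nu^\varepsilon$ and $u^\varepsilon$. By induction on the layers,
\[
 P_\varepsilon:=\{x:\varepsilon_\nu h_\nu(x)\ge0\text{ for all }\nu\}
 =\{x:\varepsilon_\nu h^\varepsilon_\nu(x)\ge0\text{ for all }\nu\},
\]
and on this polyhedron $h_\nu=h^\varepsilon_\nu$ and $u=u^\varepsilon$.

We first put these polyhedra in general position. Fix $\varepsilon$, and
consider the family consisting of the $h^\varepsilon_\nu$ and the functions
$x_i-t$, where $t$ runs over the set of endpoints of the grid intervals. We
claim that, for almost all biases, every finite subfamily with a common zero
has linearly independent gradients. The gradients do not depend on the
biases, and the map from the biases to the constant terms
$(h_\nu^\varepsilon(0))_\nu$ is triangular with unit diagonal. If a linear
relation among the gradients involves some $h^\varepsilon_\nu$, then a common
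zero forces a nontrivial affine equation on the biases. If it involves none,
the subfamily contains $x_i-t$ and $x_i-t'$ with $t\ne t'$, so it has no
common zero. There are countably many subfamilies, and the claim follows. Fix
biases for which it holds for all $\varepsilon$.

In particular no $h^\varepsilon_\nu$ vanishes identically, so the
$P_\varepsilon$ overlap in null sets and
\[
 g\circ u=\sum_\varepsilon\one_{P_\varepsilon\cap\overline B}\;
 g\circ u^\varepsilon\qquad\text{almost everywhere on }B.
\]
Each nonempty $P_\varepsilon\cap\overline B$ is a simple $s$-dimensional
polytope with exactly $s$ active constraints at each vertex. Say that a
vertex has type $k$ if $k$ of these come from neurons and $s-k$ from the box.
Apply Lemma~\ref{lem:LV}. An inequality that comes from the box, reversed or
not, holds either everywhere or nowhere on $B$. So a vertex of type $k$
contributes, on $B$, either zero or a corner of codimension $k$.

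Let $V_k(B)$ be the number of pairs $(\varepsilon,v)$ in which $v$ is a
vertex of type $k$ of $P_\varepsilon\cap\overline B$. We claim that
\begin{equation}\label{eq:vertices}
 \sum_B\mu_BV_k(B)\le4^se^{2Ld}\Lambda^kG^{s-k}.
\end{equation}
First choose the $s-k$ coordinates in which a box constraint is active, the
intervals of $B$ in these coordinates, and one endpoint of each. The total
weight of these choices is at most $\binom sk(2G)^{s-k}$. They determine a
$k$-dimensional affine subspace containing $v$. The vertex $v$ is the only
point of this subspace with its sign vector, because any such point lies in
$P_\varepsilon$ and satisfies the same $s$ independent equations. By
Lemma~\ref{lem:signs}, there are at most $e^{2Ld}\Lambda^k$ choices of $v$.
Given $v$, there are $2^k$ choices of $\varepsilon$. The closures of the
remaining $k$ intervals must contain the corresponding coordinates of $v$, so
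these intervals have total weight at most $1$. This
proves~\eqref{eq:vertices}.

By \eqref{eq:subadditive}, Lemma~\ref{lem:corner} and~\eqref{eq:vertices},
the sum in the proposition is at most
$4^{5d}e^{2Ld}a^m\sum_{k=0}^s(a\Lambda)^k(\ell G)^{s-k}$, as required.
\end{proof}

\section{Correlation Estimates and the Ensemble Lower Bound}
\label{sec:correlation}

We now reduce the correlation estimate to a construction in one variable.
For matrices, write $\ip{A}{T}=\sum_{i,k}A_{ik}T_{ik}$. A \emph{test of type
$(\ell,a)$} on an interval $J$ is a finite matrix of functions
$\Theta_{ik}=D_i\theta_k$, where the $D_i\in\mathcal D_{\ell,a}$ act in one
variable and $\theta_k\in C_c^\infty(J)$.

A \emph{certificate with parameters $(\ell,a,G,\delta)$} for a complex
function $W\in L^2(\gamma)$ consists of a grid of size $G$ and, for each of
its intervals $J$, a test $\Theta^J$ of type $(\ell,a)$ on $J$ and a matrix
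$A^J$ with $\norm{A^J}_\op\le1$. All the matrices have the same size. Writing
$T_Jf=\int f(t)\Theta^J(t)\,dt$, we require that for all $f\in L^2(\gamma)$,
\begin{equation}\label{eq:certificate}
 \int fW\,d\gamma=\sum_J\ip{A^J}{T_Jf},\qquad
 \sum_J\mu_J^{-1}\norm{T_Jf}_\HS^2\le\delta\norm f^2 .
\end{equation}

\begin{proposition}\label{prop:tensor}
Suppose that $W$ has a certificate with parameters $(\ell,a,G,\delta)$ and
that $\norm{\phi-W}^2_{L^2(\gamma)}\le\eta$. Then every
$f\in\mathcal E_r(L,n,m)$ satisfies
\[
 \biggl|\int f\,\phi^{\otimes d}\,d\gamma^d\biggr|^2
 \le r\,2^{11d}e^{2Ld}a^m
 \bigl(\eta+\delta(\ell G+a\Lambda)\bigr)^d\norm f^2 .
\]
\end{proposition}

\begin{proof}
Both sides are continuous in $f$, and $C_c^\infty(\R^m)$ is dense in $L^2$ of
the law of each $u_j$. So we may assume that all $g_j$ are smooth and
compactly supported. Put $M=r\,4^{5d}e^{2Ld}a^m$ and
$\beta=\delta(\ell G+a\Lambda)$. We first show that every function $f_0$
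obtained from $f$ by freezing $d-s$ variables satisfies
\begin{equation}\label{eq:frozen}
 \biggl|\int f_0\,W^{\otimes s}\,d\gamma^s\biggr|^2\le M\beta^s\norm{f_0}^2 .
\end{equation}

This is trivial for $s=0$. For $s\ge1$, the function $f_0$ is a sum of $r$
units on $\R^s$. By dominated convergence it depends continuously in
$L^2(\gamma^s)$ on the biases, so we may assume that
Proposition~\ref{prop:average-rank} applies to each unit. For
$B=J_1\times\cdots\times J_s$, put $A^B=\bigotimes_iA^{J_i}$ and
$T_Bf_0=\int f_0(x)\bigotimes_i\Theta^{J_i}(x_i)\,dx$.

By \eqref{eq:certificate}, the map $f\mapsto(\mu_J^{-1/2}T_Jf)_J$ is an
operator between Hilbert spaces of norm at most $\sqrt\delta$, and pairing it
with the square-summable family $(\mu_J^{1/2}A^J)_J$ gives integration
against $W$. Taking tensor powers,
\[
 \int f_0W^{\otimes s}d\gamma^s=\sum_B\ip{A^B}{T_Bf_0},\qquad
 \sum_B\mu_B^{-1}\norm{T_Bf_0}_\HS^2\le\delta^s\norm{f_0}^2 .
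\]
Each row of $T_Bf_0$ is obtained by applying a distribution $Df_0$, with
$D\in\mathcal D_{\ell,a}$, to one fixed list of functions in $C_c^\infty(B)$.
Hence $T_Bf_0$ has rank at most $\rk_B(f_0)$. Since $\norm{A^B}_\op\le1$,
bounding the trace norm by the Hilbert--Schmidt norm gives
\[
 \left|\ip{A^B}{T_Bf_0}\right|\le\sqrt{\rk_B(f_0)}\,\norm{T_Bf_0}_\HS .
\]
By Cauchy--Schwarz, the left side of \eqref{eq:frozen} is at most
$\delta^s\norm{f_0}^2\sum_B\mu_B\rk_B(f_0)$. Now \eqref{eq:frozen} follows
from \eqref{eq:subadditive} and Proposition~\ref{prop:average-rank}.

Finally, expand $\phi^{\otimes d}=(W+(\phi-W))^{\otimes d}$. In a term with
$s$ factors $W$, use \eqref{eq:frozen} in those $s$ variables and
Cauchy--Schwarz in the others. The term contributes at most
$(M\beta^s\eta^{d-s})^{1/2}\norm f$. The total is at most
$\sqrt M(\sqrt\beta+\sqrt\eta)^d\norm f$, and
$(\sqrt\beta+\sqrt\eta)^2\le2(\beta+\eta)$.
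\end{proof}

Both of our certificates are built from the Chebyshev polynomials of the
second kind, $U_i(\cos\vartheta)=\sin((i+1)\vartheta)/\sin\vartheta$. For an
integer $K\ge1$, put
\[
 P_{ik}=\frac2K\,U_iU_k,\qquad0\le i,k\le K+1 .
\]

\begin{lemma}\label{lem:chebyshev}
There is a matrix $A$ with $\norm A_\op\le1$ and $\sum A_{ik}P_{ik}=1$.
Moreover, if $P=\sum b_{ik}P_{ik}$ with $\sum|b_{ik}|^2\le1$, then
\[
 \int_{-1/2}^{1/2}|P(y)|^2dy\le\frac CK,\qquad
 |P(y)|\le6(4|y|)^{2K+2}\quad\text{for }|y|\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Since $U_i^2-U_{i-1}U_{i+1}=1$, we can take
$A=\frac12\sum_{i=1}^K(E_{ii}-E_{i-1,i+1})$, where the $E_{ik}$ are the
matrix units. Next,
\[
 P(\cos\vartheta)\sin^2\vartheta
 =\frac1K\sum_{i,k}b_{ik}
 \bigl(\cos((i-k)\vartheta)-\cos((i+k+2)\vartheta)\bigr).
\]
Each frequency occurs at most $3(K+2)$ times. By Parseval's identity and
Cauchy--Schwarz, the squared $L^2[0,\pi]$ norm of the right side is at most
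$C/K$. This gives the integral bound, because $\sin^2\vartheta\ge3/4$ when
$|\cos\vartheta|\le1/2$. Lastly, the recurrence $U_{i+1}=2yU_i-U_{i-1}$ gives
$|U_i(y)|\le(2|y|+1)^i\le(4|y|)^i$ for $|y|\ge1/2$, and
$\sum|b_{ik}|\le K+2\le3K$.
\end{proof}

Let $\rho$ denote the density of $\gamma$.

\begin{lemma}\label{lem:chirp}
Let $K\ge1$ be an integer, $\lambda\ge1$ and $\omega=K\lambda^2$. Then
$W(t)=e^{\ii\omega t^2}$ has a certificate with parameters
$\bigl(1,\,K+2,\,C\lambda,\,C/(K\lambda)\bigr)$.
\end{lemma}

\begin{proof}
Put $N=2K+2$. Take a smooth probability density supported in
$(-\frac1{2N},\frac1{2N})$ whose derivative has $L^1$ norm at most $CN$, and
let $\chi$ be the convolution of $N$ copies of it with $\one_{[-1/2,1/2]}$.
Then $\chi\in C_c^\infty(-1,1)$, $0\le\chi\le1$, and
\[
 \sum_{j\in\Z}\chi(y-j)=1,\qquad\int|\chi'|\le2,\qquad
 |\chi^{(j)}|\le(CN)^j\quad(j\le N).
\]

For $z\in\lambda^{-1}\Z$, let $J=(z-1/\lambda,z+1/\lambda)$ and write
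$t=z+y/\lambda$. We factor
\[
 \rho(t)e^{\ii\omega t^2}=\rho(z)\,\zeta(y)\,\varphi(y),
\]
where
\[
 \zeta(y)=e^{\ii\omega(z^2+2zy/\lambda)},\qquad
 \varphi(y)=\exp\Bigl(\ii Ky^2-\frac{zy}\lambda-\frac{y^2}{2\lambda^2}\Bigr).
\]
Let $w=\chi\varphi$ and $\widehat w(\xi)=\int w(y)e^{-\ii\xi y}dy$. We need
two estimates:
\begin{equation}\label{eq:w}
 |\widehat w(\xi)|\le CK^{-1/2}e^{2|z|},\qquad
 |w^{(N)}(y)|\le(C_2K)^Ne^{2|z|},
\end{equation}
with $C_2$ universal. For the first, the Fresnel integrals
$\int e^{\ii(Ky^2-\xi y)}dy$ over intervals are bounded by $CK^{-1/2}$, and
the amplitude $\chi|\varphi|$ has total variation at most $Ce^{2|z|}$, so we
may integrate by parts. For the second, $|\varphi|\le e^{4K+2|z|+2}$ on the
complex disc $|y|\le2$. Cauchy's estimates give
$|\varphi^{(j)}|\le N^je^{4K+2|z|+2}$ on $[-1,1]$ for $j\le N$, and we apply
the Leibniz rule.

Set $\Xi=8C_2K$ and $Y=-\ii\,\Xi^{-1}\partial_y$, and define
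\[
 \Theta^J_{ik}(t)=\rho(z)\,\zeta(y)\,\bigl(P_{ik}(Y)w\bigr)(y).
\]
This is a test of type $(1,K+2)$ on $J$, because
$D_i=\zeta\,U_i(Y)\,\zeta^{-1}$ has constant coefficients and order at most
$K+1$. Let $A^J$ be the matrix of Lemma~\ref{lem:chebyshev}. Then
$\ip{A^J}{\Theta^J(t)}=\chi(\lambda(t-z))\rho(t)e^{\ii\omega t^2}$, and
summing over $z$ gives the identity in~\eqref{eq:certificate}.

Let $P$ be as in Lemma~\ref{lem:chebyshev}. Using Plancherel's theorem,
splitting at $|\xi|=\Xi/2$ and applying~\eqref{eq:w}, we obtain
\begin{align*}
 \int|P(Y)w|^2dy
 &=\frac1{2\pi}\int|P(\xi/\Xi)|^2|\widehat w(\xi)|^2d\xi\\
 &\le\frac{Ce^{4|z|}}K\cdot\frac{\Xi}{K}
 +36\Bigl(\frac4\Xi\Bigr)^{2N}\int|w^{(N)}|^2dy
 \;\le\;\frac{Ce^{4|z|}}K .
\end{align*}
By duality, and since $\rho(z)\le e^{|z|+1/2}\rho(t)$ on $J$,
\[
 \norm{T_Jf}_\HS^2\le\frac{C\rho(z)^2e^{4|z|}}{K\lambda}\int_J|f|^2dt
 \le\frac{C\rho(z)e^{5|z|}}{K\lambda}\int_J|f|^2d\gamma .
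\]
Take $\mu_J=c\rho(z)e^{5|z|}$, with $c$ so small that always $\mu_J\le1/3$.
Every point lies in at most three of the intervals $\overline J$, and
$\sum_J\mu_J\le C\lambda$. So we have a grid of size $C\lambda$, and the
inequality in \eqref{eq:certificate} holds with $\delta=C/(K\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correlation}]
Since $f$ is real, we may assume $\omega>0$. If $\omega<\Lambda^2$, the claim
follows from Cauchy--Schwarz. Otherwise put
\[
 K=\bigl\lfloor(\omega/\Lambda^2)^{1/3}\bigr\rfloor\ge1,\qquad
 \lambda=\sqrt{\omega/K}\ge K\Lambda\ge1 .
\]
The certificate of Lemma~\ref{lem:chirp} then has
$\delta(\ell G+a\Lambda)\le C(1/K+\Lambda/\lambda)\le C/K$.
Proposition~\ref{prop:tensor}, with $\eta=0$, bounds the squared integral by
$rC^de^{2Ld}K^{m-d}\norm f^2$. As
$K\ge\frac12(\omega/\Lambda^2)^{1/3}$, the theorem follows.
\end{proof}

\section{Depth Separation}\label{sec:separation}

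The constructions use the following fact. A continuous piecewise-linear
function with nodes $t_0<\cdots<t_q$, constant outside $[t_0,t_q]$, is a
constant plus a linear combination of the $q+1$ neurons $\sigma(t-t_j)$. We
write $Z_q$ for the function of this kind with nodes $0,1/q,\ldots,1$ and
values $0,1,0,1,\ldots$, and $Z_q^l$ for its $l$th iterate. The first lemma
is Yarotsky's construction of the square~\cite{Yarotsky}, in base $q$.

\begin{lemma}\label{lem:square}
Let $d,q\ge2$ and $L\ge1$. There is a network $u\colon\R^d\to\R$ with $L$
hidden layers and width $d(q+1)+1$ such that, for all $\omega>0$ and all
$1$-Lipschitz $\psi\colon\R\to[-1,1]$,
\[
 \bigl\|\psi(\omega u)-\psi(\omega\norm{x}^2)\bigr\|^2
 \le16\,\omega^2d(\log d)^2q^{-4L}+8/d .
\]
\end{lemma}

\begin{proof}
Let $b(y)=y(1-y)$, and let $b_q$ be its piecewise-linear interpolant at the
nodes $j/q$, extended by zero outside $[0,1]$. On $[0,1]$ we have
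$b=b_q+q^{-2}b\circ Z_q$, and hence
\[
 b=\sum_{l<L}q^{-2l}\,b_q\circ Z_q^l+q^{-2L}\,b\circ Z_q^L .
\]
Put $\tau=2\sqrt{\log d}$ and $y_i=(x_i+\tau)/(2\tau)$, so that
$x_i^2=\tau^2-4\tau^2b(y_i)$. The variables
$e_i=4\tau^2q^{-2L}b(Z_q^L(y_i))$ are independent and lie in
$[0,\tau^2q^{-2L}]$. Define
\[
 u(x)=d\tau^2-d\,\E e_1
 -4\tau^2\sum_{i=1}^d\sum_{l<L}q^{-2l}b_q\bigl(Z_q^l(y_i)\bigr).
\]
Layer $l+1$ computes the values $\sigma(Z_q^l(y_i)-j/q)$, and one more neuron
carries the nonnegative partial sum. When $\max_i|x_i|\le\tau$ we have
$u(x)-\norm x^2=\sum_i(e_i-\E e_i)$, and this sum has second moment at most
$d\tau^4q^{-4L}$. The complementary event has probability at most $2/d$.
\end{proof}

\begin{lemma}\label{lem:sine}
Let $S$ be a random variable of variance at most $v^2$, where $v>0$, and let
$w\ge2$. There is a $1$-Lipschitz depth-2 network $\psi\colon\R\to[-1,1]$ of
width $w$ with $\norm{\psi(S)-\sin S}_{L^2}\le4\sqrt{v/(w-1)}$.
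\end{lemma}

\begin{proof}
Interpolate the sine at $w$ equally spaced nodes spanning
$[\E S-\Delta,\E S+\Delta]$, and extend by constants. By Chebyshev's
inequality the error is at most $2\Delta/(w-1)+2v/\Delta$. Take
$\Delta=\sqrt{v(w-1)}$.
\end{proof}

To pass from correlation to distance, we use the fact that for $f\ne0$,
\begin{equation}\label{eq:projection}
 \norm{F-f}^2\ge\norm F^2-\ip Ff^2/\norm f^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
Put $\omega=(n/d)^{2L+1}$, so that $\Lambda^2/\omega=d/n$.

(i) We have $\norm F^2=\frac12-\frac12\operatorname{Re}(1-4\ii\omega)^{-d/2}
\ge\frac9{20}$ for large $d$. If $\norm{F-f}\le1/2$, then $f\ne0$, and
\eqref{eq:projection} and Theorem~\ref{thm:correlation} give
\[
 \frac15\le\frac{\ip Ff^2}{\norm f^2}\le r\,(C_0e^{2L})^d(n/d)^{-(d-1)/3}.
\]
Since $n/d\ge d$, this implies $r\ge(n/d)^{d/4}$ once $d$ is large in terms
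of $L$.

(ii) Let $q=\lfloor n/d\rfloor-2$, so that $q\ge n/(2d)$ for $d\ge6$ and
$d(q+1)+1\le n$. Take $u$ from Lemma~\ref{lem:square} with $L+1$ hidden
layers. Take $\psi$ from Lemma~\ref{lem:sine} with $S=\omega\norm x^2$,
$v=\omega\sqrt{2d}$ and $w=n^{2L+1}\ge\omega d$. Then
$\mathcal N=\psi(\omega u)$ has the required architecture, and
\[
 \norm{F-\mathcal N}\le Cd^{-1/4}
 +\biggl(\frac{2^{4L+8}(\log d)^2+8}{d}\biggr)^{1/2},
\]
which is at most $\epsilon$ for large $d$.
\end{proof}

\section{The Cost of Removing a Layer}\label{sec:cost}

To reach the sharp exponent we replace the parabola by its piecewise-linear
interpolant and raise the frequency. Each linear piece then has its own
frequency, so a differential operator can isolate it, and polynomial
multipliers can act on the pieces independently. Let $p_K$ be the interpolant
of $y^2$ at the nodes $0,1/K,\ldots,1$.

\begin{lemma}\label{lem:staircase}
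For every $K\ge2$ there are $\omega=\omega(K)>0$, a test $\Theta$ of type
$(K+2,K+2)$ on $(0,1)$, and a matrix $A$ with $\norm A_\op\le1$, such that
$w=\ip A\Theta$ satisfies
\[
 \int_0^1\bigl|w-e^{\ii\omega p_K}\bigr|^2dy\le\frac1K ,
\]
and, for every $f\in L^2(0,1)$,
\[
 \biggl\|\int_0^1f\,\Theta\,dy\biggr\|_\HS^2\le\frac C{K^2}\int_0^1|f|^2dy .
\]
\end{lemma}

\begin{proof}
For $1\le j\le K$, let $I_j=(\frac{j-1}K,\frac jK)$ and let $\xi_j$ be the
slope of $p_K$ on $I_j$. The slopes are distinct, so there are polynomials
$Q_j$ of degree $K-1$ with $Q_j(\xi_{j'})=\one_{j=j'}$. Let $y_j$ be an
affine map taking $I_j$ onto $(-\frac12,\frac12)$. Choose
$\chi_j\in C_c^\infty(I_j)$ with $0\le\chi_j\le1$ and
$\int_0^1(1-\sum_j\chi_j)^2\le1/(2K)$. For $0\le i,k\le K+1$, define
\[
 D_{(j,i)}=U_i(y_j)\,Q_j(-\ii\,\omega^{-1}\partial),\qquad
 \theta_{(j,k)}=\frac2K\,U_k(y_j)\,\chi_j\,e^{\ii\omega p_K}.
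\]
These form a test of type $(K+2,K+2)$. On $I_{j'}$, conjugation by
$e^{\ii\omega p_K}$ turns $-\ii\omega^{-1}\partial$ into
$\xi_{j'}-\ii\omega^{-1}\partial$. Hence, uniformly on $(0,1)$ as
$\omega\to\infty$,
\[
 \Theta_{(j,i),(j',k)}
 =\one_{j=j'}\,P_{ik}(y_j)\,\chi_j\,e^{\ii\omega p_K}+O_K(1/\omega).
\]

Let $A$ be block diagonal, with $K$ copies of the matrix of
Lemma~\ref{lem:chebyshev}. Then
$w=e^{\ii\omega p_K}\sum_j\chi_j+O_K(1/\omega)$, which gives the first bound
for large $\omega$. If $b$ is a matrix with $\norm b_\HS\le1$ and diagonal
blocks $b^{(j)}$, the same lemma gives
\[
 \int_0^1\left|\ip b\Theta\right|^2dy
 \le\sum_j|I_j|\,\frac CK\,\bigl\|b^{(j)}\bigr\|_\HS^2+O_K(1/\omega)
 \le\frac C{K^2}+O_K(1/\omega).
\]
For large $\omega$, the second bound follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(i) We use $L$ layers to fold the line, as in~\cite{Montufar,Telgarsky}, with
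the first fold adapted to the Gaussian tails. Let
$q=\lfloor n/d\rfloor-1\ge K$. Choose $t_0<\cdots<t_q$ that divide $\R$ into
$q+2$ parts of equal mass for the density $\frac12e^{-|t|}$. At its
$p$-quantile this density equals $\min(p,1-p)$, so it varies by a factor of
at most $2$ on each interval $I=(t_j,t_{j+1})$. Consequently
\begin{equation}\label{eq:lengths}
 1/q\le|I|\le4e^{|t|}/q\qquad\text{for every }t\in I .
\end{equation}
Let $Z_*$ be piecewise linear with values $0,1,0,1,\ldots$ at the nodes $t_j$
and constant outside $[t_0,t_q]$. With $\omega$ from
Lemma~\ref{lem:staircase}, set
\[
 Z=Z_q^{L-1}\circ Z_*,\qquad
 \phi=e^{\ii\omega\,p_K\circ Z},\qquad
 S(x)=\vartheta+\omega\sum_{i=1}^dp_K\bigl(Z(x_i)\bigr),
\]
where $\vartheta\in\{0,\pi/2\}$ is chosen so that $F=\sin S$ has
$\norm F^2\ge1/2$.

The function $S$ is a network with $L+1$ hidden layers and width
$d(q+1)\le n$. It has variance at most $\omega^2d$ and Lipschitz constant at
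most $2\omega\sqrt d\,q^L$. Lemma~\ref{lem:sine}, with width $d$, gives a
network $\mathcal N=\psi(S)$ of the required form with
$\norm{\mathcal N-F}\le1/10$, provided that $d\ge d_1(K)$.

We next build a certificate. Up to endpoints, $[t_0,t_q]$ splits into $q^L$
open intervals $J$ that $Z$ maps affinely onto $(0,1)$. Those inside $I$ have
length $|I|/q^{L-1}$. With weights $\mu_J=1/2$ they form a grid of size
$q^L$. Let $\underline\rho$ equal $\inf_I\rho$ on each $I$ and zero outside
$[t_0,t_q]$. By~\eqref{eq:lengths}, we have $\underline\rho\,|J|\le Cq^{-L}$
on $J$, and
\[
 \int(\rho-\underline\rho)\,dt
 \le\gamma\bigl(\R\setminus[t_0,t_q]\bigr)+\frac4q\int e^{|t|}|\rho'(t)|\,dt
 \le\frac Cq .
\]
Take $\Theta$, $A$ and $w$ from Lemma~\ref{lem:staircase}. On each $J$, put
$\Theta^J=\underline\rho\cdot\Theta\circ Z$ and $A^J=A$. Since
$\underline\rho$ is constant and $Z$ is affine on $J$, this is a test of type
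$(K+2,K+2)$. Changing variables and using $\underline\rho\le\rho$, we get
\[
 \norm{T_Jf}_\HS^2\le\frac C{K^2}\,\underline\rho^{\,2}|J|\int_J|f|^2dt
 \le\frac{C}{K^2q^L}\int_J|f|^2d\gamma .
\]
Thus $W=(\underline\rho/\rho)\,w\circ Z$ has a certificate with parameters
$(K+2,K+2,q^L,CK^{-2}q^{-L})$. Moreover,
\[
 \norm{\phi-W}^2_{L^2(\gamma)}
 \le2\int\underline\rho\,|w\circ Z-\phi|^2dt+2\int(\rho-\underline\rho)\,dt
 \le\frac CK .
\]

A sum $f$ of $R$ networks of depth $L+2$ and width $2n$ lies in
$\mathcal E_{2nR}(L,2n,1)$. For this class,
$\Lambda=(2n/d)^L\le4^Lq^L$. Proposition~\ref{prop:tensor} and
$K\le n\le2^d$ give
\[
 \ip Ff^2\le2nR\,(K+2)\,2^{11d}e^{2Ld}\biggl(\frac{C4^L}K\biggr)^d\norm f^2
 \le\frac R{10}\biggl(\frac{C_1^L}K\biggr)^d\norm f^2
\]
for a universal $C_1$. If $R<(K/C_1^L)^d$, then \eqref{eq:projection} yields
$\norm{F-f}^2\ge2/5$, and this also holds when $f=0$. Therefore
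$\norm{\mathcal N-f}\ge\sqrt{2/5}-1/10>1/2$.

\medskip
(ii) Let $\mathcal N$ have depth $L+3$ and width $n$. We may assume that its
output bias is zero, since a constant can be added to one of the summands at
the end. The nonconstant functions $h_\nu$ of the first layer cut $\R^d$ into
at most $\sum_{i\le d}\binom ni\le(en/d)^d$ chambers. Fix a chamber
$P=\{x:\varepsilon_\nu h_\nu(x)>0\text{ for all such }\nu\}$. On $P$ the
first hidden layer is affine and can be merged into the second. So
$\mathcal N$ agrees on $P$ with a network of width $n$ with $L+1\ge2$ hidden
layers.

Add the neurons $\sigma(-\varepsilon_\nu h_\nu(x))$ to the first layer of
this network. Their sum $v(x)$ is zero on $\overline P$ and positive
elsewhere. Carry $v$ through the intermediate layers with one neuron in each,
and subtract $Mv$ from the input of every neuron in the last hidden layer.
The result has depth $L+2$ and width $2n$. As $M\to\infty$, it tends to
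$\mathcal N\one_P$ in $L^2(\gamma^d)$ by dominated convergence. Summing over
the chambers completes the proof.
\end{proof}

\end{document}
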